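\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\mm}{\mathsf m}
\newcommand{\Wass}{\mathbb W_1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title[Splitting dynamics with closed loop damping]{Second order splitting dynamics with closed loop damping: optimal rates for decision-dependent monotone inclusions}
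\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider monotone inclusions in which an operator is averaged against a probability measure that depends on the unknown. Si, Ennaji and Fadili stated, without a rate, that a second order forward-backward system converges strongly to the equilibrium under uniform monotonicity. We show that their time scaling does not give convergence, and we prove quantitative theorems for a modified system. If the modulus exceeds the critical quadratic one by a term of order $r^q$, $q>2$, the worst-case decay exponent of the residual under the damping $\alpha/t$ is exactly $\min\{\alpha/2,(q-1)/(q-2)\}$. We then introduce a closed loop damping that removes the ceiling $\alpha/2$. It is computed from the trajectory alone, involves no restart, and gives one nonasymptotic estimate valid for every modulus, from the critical case to strong monotonicity. An explicit discretization satisfies the same estimate. For a general class of moduli, its number of deployments is optimal up to an absolute constant, even among randomized methods that know both operators completely.
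\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Let $\cH$ be a real Hilbert space, $A:\cH\rightrightarrows\cH$ a maximally monotone operator, and $(\mm_x)_{x\in\cH}$ a family of probability measures on a Polish space $\Xi$. Given $B:\cH\times\Xi\to\cH$, we look for an \emph{equilibrium}, that is, a solution of
\begin{equation}\tag{MI}\label{MI}
0\in A(\bar x)+B_{\bar x}(\bar x),\qquad\text{where}\quad B_y(x):=\mathbb E_{\xi\sim\mm_y}[B(x,\xi)].
\end{equation}
With $Gx=x-J_{\gamma A}(x-\gamma B_x(x))$, Si, Ennaji and Fadili \cite{SEF} attach to \eqref{MI} the system
\begin{equation}\label{SEF}
\ddot x+\nu(t)\dot x+\frac{Gx}{\lambda(t)}+\omega\ddt\Big(\frac{Gx}{\lambda(t)}\Big)=0 .
\end{equation}
Suppose that $B$ is $\beta$-Lipschitz in $\xi$, that $x\mapsto\mm_x$ is $\tau$-Lipschitz for the Wasserstein distance $\Wass$, and that $A$ is uniformly monotone with a modulus $\phi(r)>\beta\tau r^2$. Their main result \cite[Theorem 2]{SEF} states that, for $\nu(t)=\alpha/t$, $\alpha\ge3$, and $\lambda(t)=\lambda t^3$ with $\lambda$ large, every trajectory converges strongly to $\bar x$ and $\|\dot x(t)\|=o(1/t)$. For $\|Gx(t)\|$, $\|x(t)-\bar x\|$ and $\Wass(\mm_{x(t)},\mm_{\bar x})$ the stated bound is $o(1)$. We ask which rates the modulus $\phi$ allows, and whether a second order system can attain them without knowing $\phi$.

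\subsection{Stochastic optimization with decision-dependent distributions}
When $A$ is a subdifferential and $B$ is the gradient of a loss, the solutions of \eqref{MI} are the stable points of performative prediction \cite{PZMH,DX}. In that setting the learner knows the loss and the regularizer, but observes $\mm_x$ only by \emph{deploying} the decision $x$. The number of deployments is therefore a natural cost. We measure accuracy by $\|x-\bar x\|$ and by
\[
\gap(x):=\dist\big(0,A(x)+B_x(x)\big)\in[0,+\infty].
\]

\subsection{Presentation of the problem}
We study the system
\begin{equation}\tag{DIN}\label{DIN}
\ddot x(t)+\nu(t)\dot x(t)+\frac{\nu(t)}2\,Gx(t)+\ddt\,Gx(t)=0 .
\end{equation}
It is obtained from \eqref{SEF} by taking $\lambda(t)=2/\nu(t)$ and replacing $\omega$ by $\lambda(t)$, placed under the derivative. For $\nu(t)=\alpha/t$ it is the Fast OGDA system of Bo\c t, Csetnek and Nguyen \cite{BCN}, applied to $G$. We monitor the \emph{extended residual}
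\[
\rho(t):=\big(\|Gx(t)\|^2+\|2\dot x(t)+Gx(t)\|^2\big)^{1/2},
\]
which bounds both $\|Gx(t)\|$ and $\|\dot x(t)\|$. Our main theorem concerns the closed loop damping
\begin{equation}\tag{CL}\label{CL}
\nu(t)=\frac{\alpha}{\alpha+\rho(t)s(t)},\qquad s(t):=\int_0^t\frac{\dd u}{\rho(u)} .
\end{equation}
If $\rho(t)\sim ct^{-p}$ with $p>0$, then $\nu(t)\sim\alpha(p+1)/t$. If $\rho(t)\sim ce^{-pt}$, then $\nu(t)$ has a positive limit. Thus \eqref{CL} covers both the vanishing and the constant regime, which are treated separately in \cite{SEF}.

\subsection{Contributions and related works}\mbox{}

\smallskip\noindent\textbf{Related works.}
\textit{Decision-dependent distributions.} Continuous-time methods for \eqref{MI} were introduced in \cite{EFA} and extended to second order splitting in \cite{SEF}. Lower bounds for retraining schemes in the contractive regime are given in \cite{KGMLG}. Beyond that regime, computing a stable point is hard in general \cite{ACPSY}.

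\textit{Inertial dynamics and operator splitting.} System \eqref{SEF} goes back to \cite{AP,AL,BH}, where $\lambda(t)$ is quadratic. Marcavillaca and Rold\'an \cite{MR} obtain rates for inertial Yosida dynamics under metric subregularity; the nature of the rate depends on the prescribed decay of the damping. For \eqref{DIN} with $\nu=\alpha/t$ and its discretizations, weak convergence and $o(1/t)$ residuals are proved in \cite{BCN,BN,BCF}. The interplay between $\alpha$ and growth conditions is known for gradient systems \cite{ADR}, where closed loop damping has also been studied \cite{ABC}.

\textit{Adaptive and optimal rates.} The work closest to ours is that of Park and Ryu \cite{PR}. Under H\"older growth of order $q>2$ they obtain the residual exponent $(q-1)/(q-2)$ by restarting an anchored method on a tuned schedule. Their lower bounds cover the nonexpansive and the contractive cases. The proximal point method reaches the same exponent under an additional upper growth condition \cite{JSY}. Adaptive restarts give linear rates under strong monotonicity or sharpness \cite{Dia,LCYW}, and summing the epoch lengths of such a scheme leads to an integral like the one in \eqref{main} below. Suh, Park and Ryu \cite{SPR} use a feedback anchor coefficient to get $O(1/t)$ for monotone operators and an exponential rate for strongly monotone ones, assuming that their equation has a solution.

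\smallskip\noindent\textbf{Contributions.}
The convergence statement of \cite[Theorem 2]{SEF} is incorrect: trajectories can remain near any prescribed point (Proposition~\ref{prop:cubic}). We replace it by the following results, all of which hold under the hypotheses of \cite{SEF} on $A$, $B$ and $\mm$, with Theorem~\ref{thm:opt} requiring a regular modulus.
\begin{itemize}
\item Theorem~\ref{thm:avd} gives strong convergence of \eqref{DIN} for $\nu=\alpha/t$, $\alpha>2$, with the exact worst-case exponent for power moduli.
\item Theorem~\ref{thm:main}, the main result, shows that the single equation \eqref{DIN}--\eqref{CL} adapts to every modulus. It also covers the critical case $\phi(r)=\beta\tau r^2$, where equilibria need not be unique, and mere error bounds. With a retraining map in place of the forward-backward map, cocoercivity is not needed.
\item Theorem~\ref{thm:opt} shows that the resulting rate is optimal in terms of deployments. The lower bound holds for nonlinear moduli and randomized methods, and all of its difficulty lies in the distribution map.
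\end{itemize}
We do not recover the acceleration estimates of \cite{SEF} in general. Our bound is $\|\ddot x\|\le2\rho$.

\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:wp} treats equilibria and well-posedness. Sections~\ref{sec:avd} and~\ref{sec:cl} analyze the vanishing and the closed loop damping. Section~\ref{sec:opt} deals with discretization and optimality. Table~\ref{tab} summarizes the rates.

\begin{table}[h]
\caption{Decay of $\rho(t)$ along \eqref{DIN}. Here $q>2$ and $\alpha_q=2(q-1)/(q-2)$.}\label{tab}
\begin{tabular}{lcc}
\toprule
$\phi(r)-\beta\tau r^2$ & $\nu=\alpha/t$, $\alpha>2$ & \eqref{CL}, $\alpha>4$\\
\midrule
$\ge0$, with an equilibrium & $o(1/t)$ \cite{BCN} & $o(1/t)$\\
$\ge\mu r^q$ & $O(t^{-\min\{\alpha,\alpha_q\}/2})$ if $\alpha\ne\alpha_q$ & $O(t^{-\alpha_q/2})$\\
$\ge\mu r^2$ & at best $t^{-\alpha/2}$ in the worst case & exponential\\
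\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Operator theory}
We follow \cite{BC}. We write $J_M=(\Id+M)^{-1}$ for the resolvent, $P_K$ and $N_K$ for the projection onto and the normal cone to a closed convex set $K$, and $a^+=\max\{a,0\}$. An operator $M$ \emph{has modulus} $\phi$ if $\ip{u-u'}{x-x'}\ge\phi(\|x-x'\|)$ whenever $u\in Mx$ and $u'\in Mx'$. A \emph{solution} of \eqref{SEF} or \eqref{DIN} is a curve $x$ such that $x$ and $\dot x$ are locally absolutely continuous and the equation holds almost everywhere.

\subsection{Standing assumptions}

\begin{assumption}\label{as:1}
The operator $A$ is maximally monotone. For all $x,y\in\cH$, the map $B(x,\cdot)$ is $\beta$-Lipschitz and $\mm_y$-integrable, and $\Wass(\mm_x,\mm_y)\le\tau\|x-y\|$. We set $\kappa:=\beta\tau>0$.
\end{assumption}

Kantorovich--Rubinstein duality, applied to $\ip{B(x,\cdot)}{e}$ for unit vectors $e$, gives
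\begin{equation}\label{lip}
\|B_y(x)-B_{y'}(x)\|\le\kappa\|y-y'\|.
\end{equation}

\begin{assumption}\label{as:2}
We are given $\gamma>0$ and a continuous function $\phi$ with $\phi(0)=0$ and $\phi(r)\ge\kappa r^2$, and we are in one of two cases.
\begin{itemize}
\item[(FB)] $A$ has modulus $\phi$, each $B_y$ is $\theta$-cocoercive, $\gamma\le2\theta$, and $Sx:=J_{\gamma A}(x-\gamma B_x(x))$.
\item[(R)] Each $A+B_y$ is maximally monotone with modulus $\phi$, and $Sx:=J_{\gamma(A+B_x)}(x)$.
\end{itemize}
\end{assumption}

In both cases, evaluating $S$ costs one deployment. We put
\[
G:=\Id-S,\qquad \Delta(r):=\frac{\phi(r)}r-\kappa r,\qquad \Lambda:=\kappa+\frac1\gamma,
\]
and we denote by $Z$ the set of equilibria.

\begin{assumption}[Uniform monotonicity]\label{as:3}
$\Delta(r)>0$ for every $r>0$.
\end{assumption}

The hypotheses of \cite[Theorem 2]{SEF} imply Assumptions~\ref{as:1}--\ref{as:3} in case (FB). Case (R) is proximal retraining. It allows the curvature to come from the loss, as happens when $A$ is a normal cone or the subdifferential of a norm. Whenever the operators satisfy (FB), they also satisfy (R), for every $\gamma>0$.

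\subsection{Reformulation via the operator $G$}
In case (FB), the first estimate below comes from the proof of \cite[Proposition 1]{SEF}.

\begin{lemma}\label{lem:S}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $x,y\in\cH$.
\begin{enumerate}
\item If $p:=\|Sx-Sy\|>0$, then $p+\Delta(p)/\Lambda\le\|x-y\|$. In particular, $S$ is nonexpansive and $G$ is monotone and $2$-Lipschitz.
\item $Z=G^{-1}(0)$ and $\gap(Sx)\le\Lambda\|Gx\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (FB), $\Id-\gamma B_x$ is nonexpansive, so $\Phi(x):=x-\gamma B_x(x)$ is $(1+\gamma\kappa)$-Lipschitz by \eqref{lip}. Since $\Phi(x)-Sx\in\gamma A(Sx)$, and likewise for $y$,
\[
p^2+\gamma\phi(p)\le(1+\gamma\kappa)\,p\,\|x-y\|.
\]
In case (R), $Sy=J_{\gamma(A+B_x)}\big(y+\gamma B_x(Sy)-\gamma B_y(Sy)\big)$. The argument of this resolvent lies within $(1+\gamma\kappa)\|x-y\|$ of $x$, so the same inequality holds. Division by $(1+\gamma\kappa)p$ gives (i).

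The identity $Z=G^{-1}(0)$ follows from the definition of the resolvent. The set $A(Sx)+B_{Sx}(Sx)$ contains $(\Phi(x)-\Phi(Sx))/\gamma$ in case (FB), and $Gx/\gamma+B_{Sx}(Sx)-B_x(Sx)$ in case (R). Both vectors have norm at most $\Lambda\|Gx\|$.
\end{proof}

\section{Well-posedness: existence of equilibria and trajectories}\label{sec:wp}
Assumptions~\ref{as:1} and~\ref{as:2} are in force from now on.

\subsection{Preparatory results}
Define $\sigma_\phi(0)=0$ and
\[
\sigma_\phi(r):=\sup_{0<r'\le r}\ \min\Big\{\frac{r'}2,\ \frac1\Lambda\min_{[r'/2,\,r']}\Delta\Big\}.
\]
This function is nondecreasing and at most $r/2$. It is positive for $r>0$ under Assumption~\ref{as:3}. If $\Delta$ is nondecreasing, then $\sigma_\phi(r)=\min\{r/2,\Delta(r/2)/\Lambda\}$.

\begin{lemma}\label{lem:G}
For all $x,y\in\cH$, $\ip{Gx-Gy}{x-y}\ge\|x-y\|\,\sigma_\phi(\|x-y\|)$.
\end{lemma}

\begin{proof}
Let $r=\|x-y\|>0$ and $e=(x-y)/r$. For $0<r'\le r$, put $y'=y+r'e$ and $p=\|Sy'-Sy\|$. By monotonicity,
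\[
\ip{Gx-Gy}{e}\ge\ip{Gy'-Gy}{e}\ge r'-p .
\]
If $p<r'/2$, then $r'-p\ge r'/2$. Otherwise $p\in[r'/2,r']$, and $r'-p\ge\Delta(p)/\Lambda$ by Lemma~\ref{lem:S}.
\end{proof}

Along a solution of \eqref{DIN} we write $g=Gx$, $v=\dot x+g$ and $w=v-g/2$. The equation becomes
\begin{equation}\label{first}
\dot x=v-g,\qquad \dot v=-\nu w,
\end{equation}
and the parallelogram law gives
\begin{equation}\label{rho}
\rho^2=\|g\|^2+4\|w\|^2=2\|v\|^2+2\|\dot x\|^2 .
\end{equation}

\begin{lemma}\label{lem:rho}
If $\nu$ is continuous and positive, then $\rho$ is nonincreasing and, almost everywhere,
\[
\ddt\rho^2=-8\nu\|w\|^2-4\ip{\dot g}{\dot x}\le-8\nu\|w\|^2 .
\]
\end{lemma}

\begin{proof}
The curve $g$ is locally Lipschitz, and $\ip{\dot g}{\dot x}\ge0$ by monotonicity of $G$. Differentiate the last expression in \eqref{rho}, using $\ddot x=\dot v-\dot g$ and $v+\dot x=2w$.
\end{proof}

\subsection{Existence and uniqueness of equilibria}
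The next statement extends \cite[Proposition 1]{SEF} to our assumptions.

\begin{proposition}\label{prop:eq}
Under Assumption~\ref{as:3} there is a unique equilibrium $\bar x$, and $\|Gx\|\ge\sigma_\phi(\|x-\bar x\|)$ for all $x$.
\end{proposition}

\begin{proof}
Cut the segment $[0,x]$ into pieces of length one and a remainder. Lemma~\ref{lem:G} gives $\|Gx-G0\|\ge\lfloor\|x\|\rfloor\sigma_\phi(1)$, so $G$ has a zero by Theorem~\ref{thm:classical}(i). Uniqueness and the error bound follow from Lemma~\ref{lem:G}.
\end{proof}

\subsection{Well-posedness of the dynamics}
If $\rho$ vanishes initially, the system starts at rest at an equilibrium. We exclude this case.

\begin{theorem}\label{thm:wp}
Let $\alpha>0$. For any initial position and velocity, \eqref{DIN} has a unique global solution, both for $\nu(t)=\alpha/t$ on $[t_0,\infty)$ with $t_0>0$, and for \eqref{CL} on $[0,\infty)$. In the second case $\rho(t)>0$ and $\alpha/(\alpha+t)\le\nu(t)\le1$.
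\end{theorem}

\begin{proof}
For $\nu=\alpha/t$, system \eqref{first} is globally Lipschitz in $(x,v)$.

For \eqref{CL}, append to \eqref{first} the equation $\dot s=1/\rho$ with $s(0)=0$. Since $\rho$ is a Lipschitz function of $(x,v)$, the vector field is locally Lipschitz on the open set $\{\rho>0,\ \alpha+\rho s>0\}$. Along the maximal solution $s\ge0$, hence $0<\nu\le1$. Lemma~\ref{lem:rho}, \eqref{rho} and $\|\dot g\|\le2\|\dot x\|$ give $-6\rho^2\le\ddt\rho^2\le0$, so that $\rho(0)e^{-3t}\le\rho(t)\le\rho(0)$. Therefore $(\dot x,\dot v,\dot s)$ is bounded on bounded intervals. At a finite end time the solution would have a limit in the open set, so it is global. Finally, $\rho(t)s(t)\le t$ because $\rho$ is nonincreasing.
\end{proof}

\section{Asymptotic analysis under vanishing damping}\label{sec:avd}

\subsection{The cubic time scaling}
We first explain why \eqref{SEF} has to be changed.

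\begin{proposition}\label{prop:cubic}
Let $\nu(t)=\alpha/t$ and $\lambda(t)=\lambda t^3$, with $\alpha\ge3$, $\lambda>0$, $\omega\ge0$ and $t_0>0$. For every $x_1\in\cH$ and $\delta>0$, some solution of \eqref{SEF} on $[t_0,\infty)$ satisfies $\|x(t)-x_1\|\le\delta$ for all large $t$.
\end{proposition}

\begin{proof}
With $T=Gx/(\lambda t^3)$ and $p=t^\alpha(\dot x+\omega T)$, the equation reads
\[
\dot x=t^{-\alpha}p-\omega T,\qquad \dot p=t^\alpha(\alpha\omega/t-1)\,T .
\]
This system is Lipschitz in $(x,p)$, uniformly on compact time intervals. Data at any time $t_1\ge t_0$ therefore determine a solution on $[t_0,\infty)$. Let $M=\|Gx_1\|+2\delta$, choose $t_1>\max\{t_0,\alpha\omega,2M/(\lambda\delta)\}$, and set $x(t_1)=x_1$, $p(t_1)=0$. As long as $t\ge t_1$ and $x$ has stayed within $\delta$ of $x_1$, we have $\|Gx\|\le M$. Hence $\|p\|\le Mt^{\alpha-2}/\lambda$ and $\|\dot x\|\le2M/(\lambda t^2)$. The displacement is then at most $2M/(\lambda t_1)<\delta$, so $x$ never leaves the ball.
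\end{proof}

\begin{remark}
Taking $\delta<\|x_1-\bar x\|$ contradicts \cite[Theorem 2(i)]{SEF} on every problem with $\cH\ne\{0\}$. In the proof given there, Lemma~7 concerns $2t^2T+t^3\dot T$, whereas the quantity shown to be $o(1/t)$ is $3t^2T+t^3\dot T$.

The rate $e^{-\sqrt{\tilde\mu}\,t/16}$ of \cite[Theorem 3]{SEF}, which would conflict with our lower bound, also fails. Take $\cH=\mathbb C$, $A=(\mu+i)\Id$, $B=0$, $\gamma=\lambda=1$, $\omega=0$ and $\beta\tau$ small. The damping there is $2\sqrt{\mu/(1+\mu)}$. As $\mu\to0$, the characteristic polynomial tends to $X^2+(1+i)/2$, which has a root with positive real part.
\end{remark}

\subsection{Exact rates}
The following estimate serves for both dampings. It needs only a one-sided bound on the variation of $1/\nu$, thanks to the positive part in the energy.

\begin{lemma}\label{lem:E}
Let $\alpha>2$, and let $h=1/\nu$ be positive and locally Lipschitz with $\dot h\le1/\alpha$ almost everywhere. For a solution of \eqref{DIN} and $z\in Z$, put $y=x-z$ and
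\[
Q=4\ip{v}{y}+h\rho^2,\qquad \E_z=\frac{2(\alpha-1)}\alpha\|y\|^2+hQ^+ .
\]
Then $\|y\|^2\le\E_z\le(h\rho+\sqrt2\,\|y\|)^2$ and, almost everywhere,
\begin{equation}\label{dE}
\dot\E_z\le-\frac{\alpha-2}\alpha\big(2\ip gy+h\rho^2\big)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\E_z$ follow from $\|v\|\le\rho/\sqrt2$. By \eqref{first} and the identity $4\ip{v}{v-g}=8\|w\|^2-\rho^2$,
\[
\ddt\,4\ip vy=-4\nu\ip vy+2\nu\ip gy+8\|w\|^2-\rho^2 .
\]
Lemma~\ref{lem:rho} gives $h\ddt\rho^2\le-8\|w\|^2$. Therefore $\dot Q\le-\nu Q+2\nu\ip gy+\rho^2/\alpha$, and
\[
\ddt(hQ^+)\le-\frac{\alpha-1}\alpha Q^++2\ip gy+\frac{h\rho^2}\alpha
\]
almost everywhere on $\{Q>0\}$. The last inequality also holds almost everywhere on $\{Q\le0\}$, where its left side vanishes and $\ip gy\ge0$. To obtain \eqref{dE}, add $(\alpha-1)/\alpha$ times the identity $\ddt\,2\|y\|^2=Q-h\rho^2-4\ip gy$.
\end{proof}

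\begin{theorem}\label{thm:avd}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $x$ solve \eqref{DIN} with $\nu(t)=\alpha/t$, $\alpha>2$.
\begin{enumerate}
\item \textit{(Strong convergence).} We have $x(t)\to\bar x$, $\int_{t_0}^\infty t\rho^2\,\dd t<\infty$, and
\[
\sigma_\phi(\|x(t)-\bar x\|)\le\rho(t)=o(1/t).
\]
\item \textit{(Explicit rates).} Suppose that $\phi(r)\ge\kappa r^2+\mu r^q$ for small $r$, where $\mu>0$ and $q>2$. Let $\alpha_q=2(q-1)/(q-2)$. Then $\|x(t)-\bar x\|=O(\rho(t)^{1/(q-1)})$ and
\[
\rho(t)=\begin{cases}O(t^{-\alpha/2})&\text{if }\alpha<\alpha_q,\\ O\big((\log t/t)^{\alpha_q/2}\big)&\text{if }\alpha=\alpha_q,\\ O(t^{-\alpha_q/2})&\text{if }\alpha>\alpha_q.\end{cases}
\]
\item \textit{(Sharpness).} For all $\alpha>2$ and $q>2$, there are a problem as in (ii) and a solution with $\liminf_{t\to\infty}t^{\min\{\alpha,\alpha_q\}/2}\|Gx(t)\|>0$.
\end{enumerate}
\end{theorem}

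The estimates on $\rho$ in (i) are due to \cite{BCN}. The new assertions are (ii) and (iii).

\begin{proof}
\textbf{Lyapunov analysis.} Apply Lemma~\ref{lem:E} with $h=t/\alpha$, and write $\E=\E_{\bar x}$. The trajectory is bounded and $\int t\rho^2\,\dd t<\infty$. As $\rho$ is nonincreasing,
\begin{equation}\label{dyadic}
t^2\rho(2t)^2\le\int_t^{2t}u\rho(u)^2\,\dd u\le\frac{\alpha^2}{\alpha-2}\,\E(t).
\end{equation}
The middle term tends to zero, so Proposition~\ref{prop:eq} yields (i).

\textbf{Estimates.} Let $r=\|x-\bar x\|$. In the setting of (ii), $\sigma_\phi(r)\ge cr^{q-1}$ on bounded sets, for some $c>0$. This gives the bound on $r$, and also $\ip gy\ge cr^q$ by Lemma~\ref{lem:G}. From $\sqrt\E\le h\rho+\sqrt2\,r$ we get $h^2\rho^2\ge\E-2\sqrt2\,r\sqrt\E$. Multiply \eqref{dE} by $t=\alpha h$ and maximize over $r$. With positive constants $C_i$,
\[
t\dot\E+(\alpha-2)\E\le C_1r\sqrt\E-C_2tr^q\le C_3\,\E^{\frac q{2(q-1)}}\,t^{-\frac1{q-1}} .
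\]
For $Y=t^{\alpha-2}\E$ this reads $\dot Y\le C_3Y^{1-1/\alpha_q}\,t^{\alpha/\alpha_q-2}$. Hence $\ddt(1+Y)^{1/\alpha_q}\le C_4t^{\alpha/\alpha_q-2}$. In the three cases, $Y$ is respectively $O(1)$, $O((\log t)^{\alpha_q})$ and $O(t^{\alpha-\alpha_q})$. Now (ii) follows from \eqref{dyadic}.

\textbf{Sharpness.} Let $\cH=\Xi=\R$ and $B(x,\xi)=-\beta\xi$, and let $\mm_x$ be the Dirac mass at $\tau x$.

The operator $A=N_{\{0\}}$ has every modulus and gives $G=\Id$. The function
\[
x(t)=\int_0^1e^{-tu}\big(u(1-u)\big)^{\alpha/2-1}\dd u\sim\Gamma(\alpha/2)\,t^{-\alpha/2}
\]
solves \eqref{DIN}, because $t\ddot x+(\alpha+t)\dot x+\frac\alpha2x=\int_0^1\partial_u\big[e^{-tu}(u(1-u))^{\alpha/2}\big]\dd u=0$.

The operator $Ax=\kappa x+2^{q-2}\mu|x|^{q-2}x$ has modulus $\kappa r^2+\mu r^q$. For $x\ge0$, the number $p=Sx\ge0$ solves $p+c'p^{q-1}=x$ with $c'=2^{q-2}\mu/\Lambda$, so $0\le Gx\le c'x^{q-1}$. Start from $x>0$ and $v=0$. While $x>0$, \eqref{first} gives $v\ge0$ and $\dot x\ge-c'x^{q-1}$. Thus $x$ stays positive and $x(t)\ge c''t^{-1/(q-2)}$ for large $t$. Consequently $Gx(t)\ge\sigma_\phi(x(t))$ is at least a positive multiple of $t^{-\alpha_q/2}$.
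\end{proof}

Since $\alpha_q\to\infty$ as $q\downarrow2$, no fixed $\alpha$ suits all moduli.

\section{Convergence for every modulus under closed loop damping}\label{sec:cl}
For $\alpha>4$, set
\[
\vartheta=\sqrt{\frac\alpha{2(\alpha-2)}}\in\Big(\frac23,1\Big),\qquad C_\alpha=\frac{(1+\sqrt2)\,\alpha\vartheta}{1-\vartheta}.
\]
For instance, $C_8<86$. We begin with a lemma that converts estimates on the level sets of $\rho$ into a bound on elapsed time.

\begin{lemma}\label{lem:clock}
Let $\rho:(0,T]\to(0,\infty)$ be bounded and nonincreasing, and put
\[
s(t)=\int_0^t\frac{\dd t'}{\rho(t')},\qquad L(u)=\int_{\{\rho>u\}}\frac{\dd t}{\rho(t)},\qquad I(u)=\int_0^T\min\{\rho,u\}^4\,\dd(s^2).
\]
Suppose that $b\ge0$ is measurable and that
\begin{equation}\label{level}
I(u)\le\frac\alpha{\alpha-2}\big(u^2L(u)+\alpha b(u)\big)^2\qquad\text{for all }u\ge\rho(T).
\end{equation}
Then $\displaystyle T\le\frac{\alpha\vartheta}{1-\vartheta}\int_{\rho(T)}^\infty\frac{b(u)}{u^2}\,\dd u$.
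\end{lemma}

\begin{proof}
The sets $\{\rho>a\}$ are initial intervals, so Fubini's theorem gives $\int_0^\infty L=T$ and $I(u)=\int_0^u4a^3L(a)^2\dd a$. Let $H(u)=2u^{-3}\int_0^ua^2L(a)\,\dd a$. By Fubini again, $\int_0^\infty H=T$. For $u\ge\rho(T)$, the Cauchy--Schwarz inequality and \eqref{level} give
\[
H(u)\le u^{-2}\sqrt{I(u)/2}\le\vartheta L(u)+\alpha\vartheta\,b(u)/u^2 .
\]
On $(0,\rho(T))$ the function $L$ is constant, so $H=\frac23L\le\vartheta L$ there. Integrating over $(0,\infty)$, we find $T\le\vartheta T+\alpha\vartheta\int_{\rho(T)}^\infty b(u)u^{-2}\dd u$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $Z\ne\emptyset$. Let $\alpha>4$, and let $x$ solve \eqref{DIN}--\eqref{CL} with $x(0)=x_0$. Put $R=\rho(0)+\sqrt2\dist(x_0,Z)$. Let $\sigma$ be any nondecreasing function on $[0,R]$ such that $0\le\sigma(r)\le r$ and
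\begin{equation}\label{EB}
\|Gx'\|\ge\sigma(\dist(x',Z))\qquad\text{whenever }\|x'-P_Zx_0\|\le R .
\end{equation}
The choice $\sigma=\sigma_\phi$ is always admissible. Then the following hold.
\begin{enumerate}
\item \textit{(Nonasymptotic rate).} For every $t\ge0$, we have $\sigma(\dist(x(t),Z))\le\rho(t)$ and
\begin{equation}\label{main}
t\le C_\alpha\int_0^R\frac{\dd r}{\max\{\rho(t),\sigma(r)\}} .
\end{equation}
\item \textit{(Integral and pointwise estimates).} We have $\int_0^\infty t\rho(t)^2\dd t\le2\alpha^2R^2/(\alpha-2)$ and $\rho(t)=o(1/t)$. Moreover, $\|\ddot x\|\le2\rho$ almost everywhere.
\item \textit{(Convergence of trajectories).} The trajectory converges weakly to an equilibrium. The convergence is strong if $\sigma>0$ on $(0,R]$, and in particular under Assumption~\ref{as:3}.
\end{enumerate}
\end{theorem}

\begin{remark}
The damping does not depend on $\sigma$, so \eqref{main} holds for all admissible $\sigma$ at once. Its right side decreases to zero as $\rho(t)$ grows, so \eqref{main} is an upper bound on $\rho(t)$.
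\end{remark}

\begin{proof}
\textbf{Lyapunov analysis.} Here $h=1+\rho s/\alpha$ is locally Lipschitz and $\alpha\dot h=1+\dot\rho s\le1$, so Lemma~\ref{lem:E} applies. With $z=P_Zx_0$ it gives $\|x(t)-z\|\le R$. Hence \eqref{EB} holds along the trajectory, which proves the first claim in (i). Next, integrate \eqref{dE} over $[t,\infty)$ with $z=P_Zx(t)$ fixed, and use $\alpha h\ge\rho s$:
\begin{equation}\label{tail}
\int_t^\infty s\rho^3\,\dd t'\le\frac1{\alpha-2}\Big(s(t)\rho(t)^2+\alpha\rho(t)+\sqrt2\,\alpha\dist(x(t),Z)\Big)^2 .
\end{equation}

\textbf{The rate.} Fix $T>0$. Let $d(u)$ be the length of the interval $\{r\in[0,R]:\sigma(r)\le u\}$. Since $\sigma(r)\le r$, we have $d(u)\ge\min\{u,R\}$. For $u\ge\rho(T)$, let $t_u\in[0,T]$ be the first time at which $\rho\le u$. In the notation of Lemma~\ref{lem:clock},
\[
L(u)=s(t_u),\qquad \rho(t_u)\le\min\{u,R\}\le d(u),\qquad \dist(x(t_u),Z)\le d(u).
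\]
We split $I(u)$ at $t_u$. Using $\dd(s^2)=2s\,\dd t/\rho$ and \eqref{tail}, we get
\[
I(u)\le\big(u^2L(u)\big)^2+\frac2{\alpha-2}\Big(u^2L(u)+\alpha(1+\sqrt2)\,d(u)\Big)^2 .
\]
Thus \eqref{level} holds with $b=(1+\sqrt2)d$. Lemma~\ref{lem:clock} gives \eqref{main}, because
\begin{equation}\label{fub}
\int_\eps^\infty\frac{d(u)}{u^2}\,\dd u=\int_0^R\frac{\dd r}{\max\{\eps,\sigma(r)\}}\qquad\text{for every }\eps>0 .
\end{equation}

\textbf{Estimates.} Take $s\in[0,\infty)$ as the variable, so that $t=\int_0^s\rho$. H\"older's inequality and Hardy's inequality (Theorem~\ref{thm:classical}(ii)) give
\[
\int_0^\infty t\rho^2\dd t=\int_0^\infty t\rho^3\dd s\le\Big(\int_0^\infty\frac{t^4}{s^3}\dd s\Big)^{1/4}\Big(\int_0^\infty s\rho^4\dd s\Big)^{3/4}\le2\int_0^\infty s\rho^4\dd s .
\]
The last integral is the left side of \eqref{tail} at $t=0$, so it is at most $\alpha^2R^2/(\alpha-2)$. Monotonicity of $\rho$ then gives $\rho(t)=o(1/t)$, as in \eqref{dyadic}. Also, $\|\ddot x\|\le\|w\|+2\|\dot x\|\le2\rho$.

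\textbf{Convergence of trajectories.} Since $h\le1+t/\alpha$, we have $h\rho\to0$, and therefore $hQ^+\to0$. As $\E_z$ converges, so does $\|x(t)-z\|$, for each $z\in Z$. Since $Gx(t)\to0$, Theorem~\ref{thm:classical}(iii) gives weak convergence. If $\sigma>0$ on $(0,R]$, then $\dist(x(t),Z)\to0$ by (i). Lemma~\ref{lem:E} with $z=P_Zx(t)$ shows that
\[
\sup_{t'\ge t}\|x(t')-x(t)\|\le h(t)\rho(t)+(1+\sqrt2)\dist(x(t),Z)\longrightarrow0 ,
\]
so the convergence is strong.
\end{proof}

Evaluating the integral gives explicit rates for the trajectory and for the measures.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $x$ solve \eqref{DIN}--\eqref{CL} with $\alpha>4$.
\begin{enumerate}
\item If $\phi(r)\ge\kappa r^2+\mu r^q$ for small $r$, where $\mu>0$ and $q>2$, then
\[
\rho(t)=O\big(t^{-\frac{q-1}{q-2}}\big),\qquad \|x(t)-\bar x\|+\Wass(\mm_{x(t)},\mm_{\bar x})=O\big(t^{-\frac1{q-2}}\big).
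\]
\item If $\phi(r)=\mu r^2$ with $\mu>\kappa$, put $\bar\mu=\frac12\min\{1,(\mu-\kappa)/\Lambda\}$. Then, for $t\ge C_\alpha/\bar\mu$,
\[
\tau^{-1}\Wass(\mm_{x(t)},\mm_{\bar x})\le\|x(t)-\bar x\|\le\rho(t)/\bar\mu\le R\,e^{1-\bar\mu t/C_\alpha}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), take $\sigma(r)=cr^{q-1}$ with $c>0$ small. The integral in \eqref{main} is then $O(\rho^{-(q-2)/(q-1)})$. In (ii), take $\sigma(r)=\bar\mu r$. The integral equals $R/\rho<1/\bar\mu$ if $\rho>\bar\mu R$, and $(1+\log(\bar\mu R/\rho))/\bar\mu$ otherwise. The remaining bounds follow from Theorem~\ref{thm:main}(i) and Assumption~\ref{as:1}.
\end{proof}

The second example in the proof of Theorem~\ref{thm:avd}(iii) works for any positive damping, so both exponents in Corollary~\ref{cor}(i) are attained.

\section{Discretization and optimality}\label{sec:opt}
A continuous-time rate can be changed by rescaling time. To compare \eqref{main} with other methods, we therefore count deployments.

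\subsection{An explicit scheme}
Given $x_0$, put $v_0=Gx_0/2$. For $k\ge0$, let $g_k=Gx_k$, $w_k=v_k-g_k/2$, and
\begin{equation}\label{alg}
\begin{gathered}
\rho_k=\big(\|g_k\|^2+4\|w_k\|^2\big)^{1/2},\qquad s_k=\sum_{j=1}^k\frac1{\rho_j},\qquad \nu_k=\frac\alpha{\alpha+\rho_ks_k},\\
v_{k+1}=v_k-\nu_kw_k,\qquad x_{k+1}=Sx_k+v_{k+1}.
\end{gathered}
\end{equation}
This is the Euler scheme for \eqref{first} with unit step, with $v$ updated first. Each step uses one deployment. If $\rho_k=0$, then $x_k\in Z$, and we keep the sequence constant from there on.

\begin{proposition}\label{prop:disc}
Under the hypotheses of Theorem~\ref{thm:main}, with $R=\rho_0+\sqrt2\dist(x_0,Z)$, the sequence \eqref{alg} satisfies $\|x_n-P_Zx_0\|\le R$. Whenever $\rho_n>0$,
\[
n\le C_\alpha\int_0^R\frac{\dd r}{\max\{\rho_n,\sigma(r)\}} .
\]
\end{proposition}

\begin{proof}
\textbf{The residual.} We have $v_{k+1}-g_{k+1}=Sx_{k+1}-Sx_k$ and $v_{k+1}-g_k=x_{k+1}-x_k$. Since $S$ is nonexpansive and $v_{k+1}-g_k/2=(1-\nu_k)w_k$,
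\begin{equation}\label{drho}
\rho_{k+1}^2\le2\|v_{k+1}\|^2+2\|v_{k+1}-g_k\|^2=\rho_k^2-4\nu_k(2-\nu_k)\|w_k\|^2 .
\end{equation}
Thus $(\rho_k)$ is nonincreasing, and $h_k=1/\nu_k\ge1$ satisfies $h_{k+1}\le h_k+1/\alpha$.

\textbf{Lyapunov analysis.} Fix $z\in Z$, and put $y_k=x_k-z$, $\ell_k=h_k-\frac12$ and
\[
\pi_k=\tfrac12\big(\|y_k\|^2-\|Sx_k-z\|^2\big)\ge0,\qquad P_k=4\ip{v_k}{y_k}-2\|v_k\|^2,
\]
\[
Q_k=P_k+\ell_k\rho_k^2,\qquad \tilde Q_{k+1}=P_{k+1}+\ell_k\rho_{k+1}^2,\qquad \E_k=\frac{2(\alpha-1)}\alpha\|y_k\|^2+(h_k-1)Q_k^+ .
\]
As in Lemma~\ref{lem:E}, $\|y_k\|^2\le\E_k\le(\ell_k\rho_k+\sqrt2\|y_k\|)^2$. With $c=y_k-g_k/2$, we have $\pi_k=\ip{g_k}c$ and
\begin{align*}
P_k&=4\ip{v_k}c+\tfrac12\|g_k\|^2-2\|w_k\|^2,\\
P_{k+1}&=4\ip{v_{k+1}}c-\tfrac12\|g_k\|^2+2(1-\nu_k)^2\|w_k\|^2 .
\end{align*}
Using $v_{k+1}=(1-\nu_k)v_k+\nu_kg_k/2$ and then \eqref{drho}, we obtain
\begin{align*}
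P_{k+1}-(1-\nu_k)P_k&=2\nu_k\pi_k-\nu_k\ell_k\rho_k^2+2(2-\nu_k)^2\|w_k\|^2\\
&\le2\nu_k\pi_k+\ell_k\big((1-\nu_k)\rho_k^2-\rho_{k+1}^2\big).
\end{align*}
Hence $h_k\tilde Q_{k+1}^+\le(h_k-1)Q_k^++2\pi_k$. Moreover, $Q_{k+1}\le\tilde Q_{k+1}+\rho_{k+1}^2/\alpha$ and $h_{k+1}-1\le h_k-\frac{\alpha-1}\alpha\le\ell_k$. It follows that
\[
(h_{k+1}-1)Q_{k+1}^+\le(h_k-1)Q_k^+-\frac{\alpha-1}\alpha\tilde Q_{k+1}^++2\pi_k+\frac{\ell_k\rho_{k+1}^2}\alpha .
\]
Add $(\alpha-1)/\alpha$ times the identity $2\|y_{k+1}\|^2-2\|y_k\|^2=\tilde Q_{k+1}-\ell_k\rho_{k+1}^2-4\pi_k$. This gives
\begin{equation}\label{dEk}
\E_{k+1}-\E_k\le-\frac{\alpha-2}\alpha\big(2\pi_k+\ell_k\rho_{k+1}^2\big)\le-\frac{\alpha-2}{\alpha^2}\,s_{k+1}\rho_{k+1}^3 .
\end{equation}
In particular, $\|x_k-P_Zx_0\|\le R$.

\textbf{The rate.} We apply Lemma~\ref{lem:clock} to $\rho(t)=\rho_{\lceil t\rceil}$ on $(0,n]$, for which $s(k)=s_k$. Given $u\ge\rho_n$, let $k\ge0$ be the least index with $\rho_k\le u$, and take $z=P_Zx_k$. Then $\rho_k\le d(u)$ and $\|y_k\|\le d(u)$, with $d$ as in the proof of Theorem~\ref{thm:main}.

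If $k=0$, then $L(u)=0$. If $k\ge1$, then $L(u)=s_{k-1}$, and the interval $(0,k]$ contributes
\[
u^4s_{k-1}^2+\rho_k^4(s_k^2-s_{k-1}^2)\le\big(u^2L(u)+\rho_k\big)^2
\]
to $I(u)$. In both cases $\alpha\ell_k\rho_k=s_k\rho_k^2+\alpha\rho_k/2\le u^2L(u)+\alpha\rho_k$. By \eqref{dEk}, the interval $(k,n]$ contributes at most
\[
2\sum_{j=k+1}^ns_j\rho_j^3\le\frac{2\alpha^2}{\alpha-2}\,\E_k\le\frac2{\alpha-2}\Big(u^2L(u)+\alpha(1+\sqrt2)\,d(u)\Big)^2 .
\]
So \eqref{level} holds with $b=(1+\sqrt2)d$, and \eqref{fub} concludes the proof.
\end{proof}

\subsection{The number of deployments}
A \emph{method} knows $A$ and $B$ completely. It produces points $x_0,x_1,\dots$, where $x_n$ is a measurable function of a random seed and of the measures $\mm_{x_0},\dots,\mm_{x_{n-1}}$.

\begin{theorem}\label{thm:opt}
Let $\beta,\tau,D>0$, and let $\phi$ be continuous with $\Delta(r)/r$ positive and nondecreasing. Suppose that $\Delta(D)\le\kappa D/8$ and $0<\eps\le\kappa D/8$. Put
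\[
\T(\eps)=\kappa\int_0^D\frac{\dd r}{\max\{\eps,\Delta(r)\}},\qquad r_\eps=\max\{r\in(0,D]:\Delta(r)\le\eps\}.
\]
\begin{enumerate}
\item \textit{(Upper bound).} Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\gamma=1/\kappa$, and let $\|x_0-\bar x\|\le D/2$. For $\alpha=8$ and $n>344\,\T(\eps)$, scheme \eqref{alg} gives $\gap(Sx_n)\le\eps$ and $\|x_n-\bar x\|\le2r_\eps$.
\item \textit{(Lower bound).} Let $B(x,\xi)=-\beta\xi$. There are a separable Hilbert space $\cH=\Xi$ and a maximally monotone $A$ with modulus $\phi$ that have the following property. For every method there is a family $(\mm_x)$ satisfying Assumption~\ref{as:1}, with $\|\bar x\|\le D/2$, such that with probability at least $1/2$,
\[
\gap(x_n)>\eps/3\quad\text{and}\quad\|x_n-\bar x\|>r_\eps/11\qquad\text{for all }n\le\T(\eps)/4 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The problems in (ii) satisfy both (FB) and (R) for every $\gamma$, so (i) applies to them with $x_0=0$. Since $\T(3\eps)\ge\T(\eps)/3$, the number of deployments needed to reach $\gap\le\eps$ is of exact order $\T(\eps)$ for $\eps\le\kappa D/24$. For $\Delta(r)=\mu r^{q-1}$, $q>2$, this order is $\eps^{-(q-2)/(q-1)}$ as $\eps\to0$, which matches the exponent of \cite{PR}.
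\end{remark}

The proof of (ii) uses a chain of hidden directions, as in \cite{NY,PR}, and a dead zone to handle randomization, as in \cite{WS}. To impose a nonlinear modulus, we confine the blocks of the chain to balls of decreasing radii.

\begin{proof}
\textbf{Upper bound.} We have $\Lambda=2\kappa$, $R\le(2+\sqrt2)D/2\le2D$, and $\sigma_\phi(r)=\Delta(r/2)/(2\kappa)$ on $(0,2D]$. If $\rho_n>\eps/(2\kappa)$, Proposition~\ref{prop:disc} gives $n\le86\cdot4\,\T(\eps)$. Hence $\|Gx_n\|\le\eps/(2\kappa)$ for larger $n$. Lemma~\ref{lem:S}(ii) and Proposition~\ref{prop:eq} then give (i).

\textbf{The scales.} Let $\hat\mu(r)$ be equal to $\eps/r_\eps$ on $(0,r_\eps]$, to $\Delta(r)/r$ on $(r_\eps,D]$, and to $\hat\mu(D)$ for $r>D$. This function is nondecreasing, takes values in $[\eps/r_\eps,\kappa/8]$, and is at least $\Delta(r)/r$ on $(0,D]$. Put $R_0=D/2$ and, for $j\ge1$,
\[
c_j=\frac4\kappa\,\hat\mu(\sqrt8\,R_{j-1})\le\frac12,\qquad R_j^2=(1-c_j)R_{j-1}^2,\qquad b_j^2=c_jR_{j-1}^2,\qquad b_0=2b_1,
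\]
with $R_j,b_j>0$. The sequence $(c_j)$ is nonincreasing and bounded below by $4\eps/(\kappa r_\eps)$. Hence $R_j\to0$ and $\sum_{i>j}b_i^2=R_j^2$. Since $b_j^{-2}\le c_j^{-2}(R_j^{-2}-R_{j-1}^{-2})$, we also have
\begin{equation}\label{sumb}
\sum_{j=1}^{n+1}b_j^{-2}\le(c_{n+1}R_{n+1})^{-2}.
\end{equation}
We claim that
\begin{equation}\label{slow}
R_{n+1}\ge r_\eps/8\qquad\text{for }n\le\T(\eps)/4 .
\end{equation}
For $r\in[R_j,R_{j-1}]$ we have $\sqrt8R_{j-1}\le4r$, so
\[
\int_{R_j}^{R_{j-1}}\frac{\kappa\,\dd r}{r\hat\mu(4r)}\le\frac2{c_j}\log\frac1{1-c_j}\le4\log2 .
\]
If $R_{n+1}<r_\eps/8$, summing over $j\le n+1$ gives
\[
4(n+1)\log2\ge\int_{r_\eps/2}^{2D}\frac{\kappa\,\dd r}{r\hat\mu(r)}\ge\frac{\kappa r_\eps}\eps\log2+\int_{r_\eps}^D\frac{\kappa\,\dd r}{\Delta(r)}+8\log2\ge(\T(\eps)+8)\log2 .
\]
Then $n>\T(\eps)/4$, which proves \eqref{slow}.

\textbf{The operator $A$.} Let $\delta_j=2^{-j-2}$, so that $\sum_{j\ge1}\delta_j=1/4$. Let $\cH=\bigoplus_{j\ge1}\R^{n_j}$ with $n_j\ge2^{j+1}j/\delta_j^2$, and denote the blocks of $x$ by $x^j$. Define
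\[
K=\{x:\|x^j\|\le b_j\text{ for all }j\},\qquad a_j=\kappa\frac{b_{j-1}}{b_j},\qquad Ax=(a_jx^j)_{j\ge1}+N_K(x).
\]
The sequence $(a_j)$ is bounded, so $A$ is maximally monotone. We have $a_j\ge\kappa(1+c_j/2)$: this is clear for $j=1$, and for $j\ge2$ it follows from $b_{j-1}/b_j\ge(1-c_{j-1})^{-1/2}$.

Let $x,x'\in K$ with $r=\|x-x'\|\in(0,D]$, and let $k$ be the least index with $8R_k^2\le r^2$. Then $k\ge1$ and $r<\sqrt8R_{k-1}$. The blocks $j>k$ carry at most $4R_k^2\le r^2/2$ of $\|x-x'\|^2$. Therefore
\[
\sum_ja_j\|x^j-x'^j\|^2\ge\kappa r^2+\frac{\kappa c_k}4r^2\ge\kappa r^2+\hat\mu(r)r^2\ge\phi(r),
\]
and $A$ has modulus $\phi$.

\textbf{The distribution map.} Given unit vectors $e_j$ in the $j$th block, set $\psi_0=1$ and
\[
\chi_j(x)=\frac{\ip{P_Kx}{e_j}}{b_j},\qquad \psi_j(x)=(\chi_j(x)-\delta_j)^+\in[0,1],\qquad Nx=\sum_{j\ge1}b_{j-1}\psi_{j-1}(x)\,e_j .
\]
The map $N$ is nonexpansive. Let $\mm_x$ be the Dirac mass at $\tau Nx$. Assumption~\ref{as:1} holds, and $B_x(x)=-\kappa Nx$. Substitution shows that the equilibrium is
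\[
\bar x=\sum_{j\ge1}\Big(1-\sum_{i<j}\delta_i\Big)b_je_j\in K ,
\]
so $\|\bar x\|\le D/2$.

Draw the $e_j$ independently and uniformly. Let $(\tilde x_k)$ be the run of the method in which the answer to the deployment $\tilde x_k$ is computed with the series for $N$ truncated at $j=k+1$. Then $\tilde x_k$ depends only on the seed and on $e_1,\dots,e_k$. For $j>k$, Chebyshev's inequality gives $\mathbb P(|\chi_j(\tilde x_k)|>\delta_j)\le1/(n_j\delta_j^2)$. By a union bound, with probability at least $1/2$,
\begin{equation}\label{good}
|\chi_j(\tilde x_k)|\le\delta_j\qquad\text{for all }j>k\ge0 .
\end{equation}
On this event the truncations change nothing, so $x_k=\tilde x_k$ for all $k$, by induction. By Fubini's theorem we can fix $(e_j)$ so that \eqref{good} has probability at least $1/2$ over the seed.

\textbf{Conclusion.} Assume \eqref{good}, and let $x=x_n$ with $n\le\T(\eps)/4$. For $j>n$ we have $\ip{\bar x-P_Kx}{e_j}\ge\frac34b_j$. By \eqref{slow},
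\[
\|x-\bar x\|\ge\|P_Kx-\bar x\|\ge\tfrac34R_n>r_\eps/11 .
\]
If $x\notin K$, then $\gap(x)=\infty$. Otherwise, let $\eta\in Ax-\kappa Nx$. Its blocks have the form $\eta^j=a_j(x^j-p^j)+\zeta^j$, where $p^j=b_j\psi_{j-1}(x)e_j$ lies in the $j$th ball and $\zeta^j$ is normal to that ball at $x^j$. Thus $\ip{\zeta^j}{x^j-p^j}\ge0$, and
\[
\|\eta^j\|\ge a_j\|x^j-p^j\|\ge\kappa b_j\,|\chi_j(x)-\psi_{j-1}(x)|\ge\kappa b_j\big(\psi_{j-1}(x)-\psi_j(x)-\delta_j\big).
\]
Divide by $\kappa b_j$ and sum over $j\le n+1$. Since $\psi_0=1$ and $\psi_{n+1}(x)=0$, the Cauchy--Schwarz inequality, \eqref{sumb} and \eqref{slow} give
\[
\|\eta\|\ge\tfrac34\kappa\,c_{n+1}R_{n+1}\ge\tfrac38\eps .
\]
Hence $\gap(x)>\eps/3$.
\end{proof}

\appendix
\section{Classical results}

\begin{theorem}\label{thm:classical}\mbox{}
\begin{enumerate}
\item \cite[Chapters 20 and 21]{BC} A continuous monotone map $G:\cH\to\cH$ such that $\|Gx\|\to\infty$ as $\|x\|\to\infty$ is surjective.
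\item \cite[Theorem 330]{HLP} If $f\ge0$ is measurable and $F(s)=\int_0^sf$, then
\[
\int_0^\infty s^{-3}F(s)^4\,\dd s\le16\int_0^\infty sf(s)^4\,\dd s .
\]
\item (Opial's lemma and demiclosedness, see \cite{BC}.) Let $S$ be nonexpansive with a nonempty set $Z$ of fixed points. If $x(t)-Sx(t)\to0$ and $\lim_{t\to\infty}\|x(t)-z\|$ exists for each $z\in Z$, then $x(t)$ converges weakly to a point of $Z$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{ACPSY} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{ABC} H. Attouch, R. I. Bo\c t, and E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. arXiv:2008.02261, 2020.
\bibitem{AL} H. Attouch and S. C. L\'aszl\'o. Newton-like inertial dynamics and proximal algorithms governed by maximally monotone operators. \emph{SIAM J. Optim.}, 30:3252--3283, 2020.
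\bibitem{AP} H. Attouch and J. Peypouquet. Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators. \emph{Math. Program.}, 174:391--432, 2019.
\bibitem{ADR} J.-F. Aujol, C. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.}, 29:3131--3153, 2019.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BCF} R. I. Bo\c t, E. Chenchene, and J. Fadili. Fast Krasnoselskii--Mann method with overrelaxation and preconditioners. arXiv:2411.18574.
\bibitem{BCN} R. I. Bo\c t, E. R. Csetnek, and D.-K. Nguyen. Fast OGDA in continuous and discrete time. arXiv:2203.10947, 2022.
\bibitem{BH} R. I. Bo\c t and D. A. Hulett. Second order splitting dynamics with vanishing damping for additively structured monotone inclusions. arXiv:2201.01017, 2022.
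\bibitem{BN} R. I. Bo\c t and D.-K. Nguyen. Fast Krasnosel'ski\u\i--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. \emph{SIAM J. Numer. Anal.}, 61, 2023.
\bibitem{Dia} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{COLT}, 2020.
\bibitem{DX} D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{EFA} H. Ennaji, J. Fadili, and H. Attouch. Stochastic monotone inclusion with closed loop distributions. Preprint, 2024.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{JSY} Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
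\bibitem{KGMLG} P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, and G. Gidel. Tight lower bounds and improved convergence in performative prediction. Preprint, 2024.
\bibitem{LCYW} B. Liu, J. Cao, W. Yin, and Z. Wen. Restarted reflected Halpern acceleration for augmented primal-dual methods. arXiv:2606.16552, 2026.
\bibitem{MR} R. T. Marcavillaca and F. Rold\'an. Convergence rates of inertial dynamics under metric subregularity. arXiv:2612.08217, 2026.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, PMLR 162:17420--17457, 2022.
\bibitem{PZMH} J. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem{SEF} W. Si, H. Ennaji, and J. Fadili. Second order splitting dynamics for stochastic monotone inclusions with closed loop distribution. arXiv:2606.06280, June 2026.
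\bibitem{SPR} J. J. Suh, J. Park, and E. K. Ryu. Continuous-time analysis of anchor acceleration. In \emph{NeurIPS}, 2023.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
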